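\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand*{\QED}{\hfill\ensuremath{\square}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Fine-tuning in classical causal models of Bell nonlocality and Kochen-Specker contextuality is never zero but can be arbitrarily small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical causal models that violate a Bell or Kochen-Specker inequality are known to need fine-tuning in order to satisfy the no-disturbance condition. That result concerns exact conditional independences, and Pearl and Cavalcanti asked whether it has a robust form valid for every causal structure. We measure fine-tuning by the largest disturbance that a model can display when its mechanisms are held fixed and the distributions of its $N$ independent noise sources are varied arbitrarily. For a contextual phenomenon we prove that this is at least $\exp(-O(\sqrt{N\log N}))$, whatever the causal structure and the sizes of the variables. We then show that this very small bound is nearly attained. In a class of scenarios that includes all Bell scenarios with at least three settings per party, every no-disturbance phenomenon has a classical model whose disturbance is $\exp(-\Omega(\sqrt N))$ for \emph{all} source distributions. A polynomially small value is attainable in every scenario, and in Bell scenarios even with an independent setting generator for each party. Consequently, the equivalence between generalised no-fine-tuning and Contextuality-by-Default, known for exogenous settings, fails for general causal structures at every nonzero tolerance.
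\end{abstract}

\section{Introduction}\label{sec:intro}

Bell nonlocality \cite{Bell} and Kochen-Specker (KS) contextuality \cite{KS} can be reproduced classically if one admits superluminal influences, retrocausality or superdeterminism. The most general objection to such explanations is that they are \emph{fine-tuned}: they contain connections between a setting and the outcomes of other measurements, and these must then be concealed to recover no-signalling or, more generally, no-disturbance. Wood and Spekkens \cite{WS} proved that this is unavoidable in bipartite Bell scenarios. Cavalcanti \cite{Cav} extended the result to KS scenarios with two measurements per context, and Pearl and Cavalcanti \cite{PC} to arbitrary scenarios.

The physical force of the objection is that the concealed connections would show if the hidden variables were distributed differently. Valentini \cite{Val} proved that they do show in deterministic nonlocal theories with freely chosen settings, and Sen and Valentini \cite{SV} argued that superdeterministic models also generally violate no-signalling out of equilibrium. But the theorems for arbitrary causal structures do not say how large the effect must be. They also assume exact no-disturbance, which no experiment can establish.

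For this reason Cavalcanti \cite{Cav} proposed a \emph{generalised principle of no fine-tuning}, under which the causal connections in a model may be only as strong as the observed disturbance requires. Jones \cite{Jones} formalised the principle for models in which the settings are exogenous, and proved it equivalent to noncontextuality in the sense of Contextuality-by-Default (CbD) \cite{CbD}. Pearl and Cavalcanti \cite{PC} asked whether this equivalence persists when all causal structures are allowed, and whether it yields robust experimental tests.

Here we determine how much disturbance a classical explanation must be capable of displaying. We fix the mechanisms of a model, let its $N$ independent sources of noise have any distributions whatever, and take the worst case. This quantity can vanish only for noncontextual phenomena, which strengthens the theorem of \cite{PC}. For contextual phenomena in a broad class of scenarios, its least possible value is
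\[
\exp\bigl(-N^{1/2+o(1)}\bigr).
\]
The lower bound is a robust no-go theorem that assumes nothing about the causal graph except its size. The upper bound shows that no such theorem holds without a bound on the size. In particular, there are finite classical models of quantum correlations in which no distribution of the sources, however far from equilibrium, produces a detectable violation of no-signalling.

Earlier replies to the fine-tuning objection appeal to equilibration or to symmetry; see \cite{WS,Almada}. These aim to explain why the distributions that signal do not occur. In our models no distribution signals appreciably. The idea is that the settings are coarse functions of the same microscopic noise on which the outcomes depend sensitively, so that one cannot control the outcomes without fixing the settings. It has a precedent in the method of arbitrary functions \cite{Hopf}, which, however, assumes smooth initial distributions. For the lower bound we combine concentration of measure with the polynomial method that Garrabrant and coauthors \cite{Gar,FSM} used to characterise the independences common to all product distributions.

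Section~\ref{sec:cms} describes the models, and Section~\ref{sec:framework} defines our measures of fine-tuning. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the proofs. Section~\ref{sec:conclusion} discusses their scope and what remains open.

\section{Causal models}\label{sec:cms}

A classical causal model on a directed acyclic graph can be written so that each node is a deterministic function of its parents and of a private noise variable, the noise variables being independent \cite{Pearl}. Composing these functions expresses the observed variables as a function of the noise. This is all the structure that we keep.

\begin{defin}[Classical causal model]
A \emph{model} $\Gamma$ with $N$ \emph{sources} consists of finite sets $\Omega_1,\dots,\Omega_N$, a \emph{mechanism} $F$ that assigns values of the observed variables to each point of $\Omega=\prod_k\Omega_k$, and a product distribution $\mu$ on $\Omega$. For any product distribution $\nu$ on $\Omega$, we write $P_\nu$ for the distribution of $F$ under $\nu$. We call $\Gamma$ a model \emph{for} $\mc P$ if $P_\mu=\mc P$.
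\end{defin}

These are the factored space models of \cite{FSM}. They include every causal model on $N$ finite-valued nodes, whatever the graph. No bound is placed on the sizes of the $\Omega_k$.

We write $\|\cdot\|$ for total variation distance, $U_k$ for the $k$th source, and $u_J$ for the restriction of $u\in\Omega$ to a set $J$ of sources. The distance between two points of $\Omega$ is the number of sources on which they differ. We use the following consequence of the bounded differences inequality \cite{McD}. For any product distribution $\nu$ on at most $N$ sources and any set $E$,
\begin{equation}\label{eq:conc}
\nu(E)\ge\eta\quad\Longrightarrow\quad
\nu\bigl\{u:\operatorname{dist}(u,E)>\sqrt{2N\ln(1/\eta)}\bigr\}\le\eta .
\end{equation}

\section{Causal framework for approximate no-disturbance}\label{sec:framework}

A \emph{scenario} has a finite set $\mc M$ of measurements, a finite set $\mc O$ of outcomes, and a finite set $\mc T$ of \emph{tests}. A test $t$ specifies a set of compatible measurements, and we write $m\in t$ for its members. Every measurement belongs to some test. Two tests may contain the same measurements, for instance in different orders. In a Bell scenario the tests are all the choices of one setting for each party.

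The observed variables are the test $T$ and its outcomes $A=(A_m)_{m\in T}$, so that $F=(T,A)$. A \emph{phenomenon} is a distribution of $(T,A)$. The phenomenon to be explained is denoted by $\mc P$, and we assume that $p_0=\min_t\mc P(t)$ is positive. Other phenomena, such as $P_\nu$, may omit some tests. Constants, including those implied by $O(\cdot)$, depend only on the scenario and on $\mc P$.

\begin{defin}[No-disturbance]
A phenomenon satisfies \emph{no-disturbance} if any two tests of positive probability give the same joint distribution to the outcomes of the measurements they share. The \emph{disturbance} $D(P)$ is the total variation distance from $P$ to the set of such phenomena.
\end{defin}

In a Bell scenario this condition is no-signalling. If $D(P)\le\delta$, then $j$ independent runs of $P$ are within $j\delta$ of $j$ runs of a no-disturbance phenomenon, so detecting the disturbance takes at least of order $1/\delta$ runs. For $m\in t,t'$ and $a\in\mc O$ we have
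\begin{equation}\label{eq:minor}
\bigl|P(t,A_m=a)P(t')-P(t',A_m=a)P(t)\bigr|\le 4D(P),
\end{equation}
because the left side vanishes under no-disturbance and involves four probabilities.

\begin{defin}[Factorisability]
$\mc P$ is \emph{factorisable} if there is a distribution on $\mc O^{\mc M}$ whose restriction to each test $t$ is $\mc P(\cdot|t)$. It is \emph{contextual} if it satisfies no-disturbance and is not factorisable. A contextual $\mc P$ is \emph{logically contextual} if some possible outcome of some test has no extension to an element of $\mc O^{\mc M}$ whose restriction to every test is possible.
\end{defin}

Factorisability is KS-noncontextuality, and in Bell scenarios it is Bell-locality \cite{Fine,AB}. Logical contextuality covers the proofs without inequalities, such as those of Hardy, of Greenberger, Horne and Zeilinger, and of Peres and Mermin \cite{AB}.

\begin{defin}[Potential disturbance]
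The \emph{potential disturbance} of a model is
\[
\Dh(\Gamma)=\sup_\nu D(P_\nu),
\]
where $\nu$ ranges over all product distributions on $\Omega$. We write $\Dh_N(\mc P)$ for the infimum of $\Dh(\Gamma)$ over models for $\mc P$ with at most $N$ sources.
\end{defin}

As in \cite{Val,SV}, the mechanism is treated as law and the source distributions as contingent. Any subset of the sources may, for example, be frozen at chosen values. The sources do have to remain independent. Otherwise even a local hidden-variable model would show disturbance, once its hidden variable was correlated with the settings.

Faithful models have $\Dh=0$. To see this, restrict each source to its support. Every $P_\nu$ is then compatible with the original graph, whose d-separations enforce no-disturbance. In KS scenarios this argument compares a measurement only with itself in the same position of a test. The additional symmetry requirement of \cite{PC} corresponds to making the comparison, for every $\nu$, across positions as well.

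For phenomena that do show disturbance, we compare the disturbance that could be revealed with the amount observed. Fix $m$ and distinct tests $t,t'\ni m$, and put
\[
\Delta(P)=\|P(A_m|t)-P(A_m|t')\|,\qquad s(P)=\min\{P(t),P(t')\},
\]
with $\Delta(P)=0$ if $s(P)=0$. The weight $s(P)$ measures how often the two tests can be compared.

\begin{defin}[Hidden influence]
The \emph{influence} on $m$ between $t$ and $t'$ in a model for $\mc P$ is
\begin{equation}\label{eq:infl}
\iota=\frac1{s(\mc P)}\,\sup\sum_j w_j\,s(P_{\nu_j})\,\Delta(P_{\nu_j}),
\end{equation}
where the supremum is over all ways of writing $\mu$ as a mixture $\sum_jw_j\nu_j$ of product distributions. The \emph{hidden influence} of the model is the maximum of $\iota-\Delta(\mc P)$ over $m,t,t'$.
\end{defin}

Thus $\iota$ is the largest average disturbance visible to an observer who can sort the runs into subensembles. The trivial mixture gives $\iota\ge\Delta(\mc P)$.

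This definition extends that of Jones \cite{Jones}. His \emph{canonical models} have two sources, the test itself and a hidden variable $\lambda$, and his direct influence is $\Pr[A_m(\lambda,t)\ne A_m(\lambda,t')]$. For these models $\iota$ equals the direct influence. Indeed, sorting by $\lambda$ attains that value. Conversely, let $t$ be the less likely test under $\mc P$. Then $s(P_\nu)\Delta(P_\nu)\le\nu\{T=t,\ A_m(\lambda,t)\ne A_m(\lambda,t')\}$, and the right side is linear in $\nu$.

Finally, our sharpest construction needs a mild condition on the scenario.

\begin{defin}[Connected scenario]
A scenario is \emph{connected} if any two tests are joined by a sequence of tests in which consecutive members share no measurement.
\end{defin}

Bell scenarios with at least three settings per party are connected, as are the $n$-cycle scenarios with $n\ge5$. So is every scenario that includes an idle test, in which nothing is measured.

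\section{Main results}\label{sec:main}

The first two theorems limit what classical models can do.

\begin{thm}\label{thm:exact}
In any scenario, $\mc P$ has a model with $\Dh=0$ if and only if it is factorisable.
\end{thm}

This strengthens the theorem of \cite{PC}. It asks for no d-separation, so it also covers models in which the form of the mechanisms, rather than the graph, guarantees no-disturbance.

\begin{thm}\label{thm:lower}
In any scenario, if $\mc P$ is not factorisable, there is a constant $C$ such that every model for $\mc P$ with $N\ge2$ sources has
\[
\Dh\ge\exp\bigl(-C\sqrt{N\ln N}\bigr).
\]
If $\mc P$ is logically contextual, the bound improves to $\exp(-C\sqrt N)$.
\end{thm}

The next theorem shows that these bounds have the right size.

\begin{thm}\label{thm:upper}
Let $\mc P$ be any phenomenon in a connected scenario. There is a constant $c>0$ such that, for all large $N$, $\mc P$ has a model with $N$ sources and the following property. With $\delta=\exp(-c\sqrt N)$, every product distribution $\nu$ satisfies at least one of:
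\begin{enumerate}
\item[(i)] $P_\nu$ is within $\delta$ of the phenomenon $P_\nu(t)\mc P(a|t)$;
\item[(ii)] one test, or two tests that share no measurement, carry probability at least $1-\delta$.
\end{enumerate}
In particular, if $\mc P$ satisfies no-disturbance then $\Dh\le\delta$.
\end{thm}

\begin{cor}\label{cor:rate}
For every contextual phenomenon in a connected scenario, $\Dh_N(\mc P)=\exp(-N^{1/2+o(1)})$. For every logically contextual one, $\Dh_N(\mc P)=\exp(-\Theta(\sqrt N))$.
\end{cor}

\begin{cor}\label{cor:cbd}
Let $\mc P$ be any phenomenon in a connected scenario, with or without disturbance. It has canonical models with arbitrarily small hidden influence if and only if it is CbD-noncontextual. It always has general models with arbitrarily small hidden influence.
\end{cor}

Theorem~\ref{thm:upper} does not cover the CHSH scenario. Its models also allow the settings of different parties to become correlated when $\nu\ne\mu$, whereas \cite{WS} counts their independence among the facts to be explained. Both limitations can be removed at the cost of a slower rate, whose exponent we have not optimised.

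\begin{thm}\label{thm:all}
Let $\mc P$ satisfy no-disturbance, and let $N$ be large.
\begin{enumerate}
\item[(a)] In any scenario, $\Dh_N(\mc P)=O(N^{-1/51})$.
\item[(b)] In a Bell scenario with independent settings, there is a model with at most $N$ sources and $\Dh=O(N^{-1/51})$ in which the settings of different parties are functions of disjoint sets of sources. It reproduces $\mc P$ to within $O(N^{-1/51})$, and exactly if $\mc P$ has no zero probabilities.
\end{enumerate}
\end{thm}

\section{Example scenario based on the magic square game}\label{sec:example}

In the two-party form of the Peres-Mermin square \cite{CHTW}, Alice measures one of three rows and Bob one of three columns. The quantum phenomenon is logically contextual. Take the nine tests to be equally likely.

Consider first a canonical model. For some $\lambda$, the outcome of one party must depend on the setting of the other. Freezing that $\lambda$ gives $\Dh\ge p_0^2/4$ by \eqref{eq:minor}. One can mask the dependence with the parity of many hidden bits, which suppresses signalling for most source distributions. This does not improve on the bound, because the bits can all be frozen while the settings still vary.

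Now list the tests in the order
\[
(1,1),\ (2,2),\ (3,3),\ (1,2),\ (2,3),\ (3,1),\ (1,3),\ (2,1),\ (3,2),
\]
so that neighbours differ in both settings. Take $N$ fair bits, divide the range of their sum into nine intervals of nearly equal probability, and let the interval select the test. Each interval has length $\Omega(\sqrt N)$. For each bit string, draw the outcomes once and for all from the quantum distribution for its test, and let the resulting table be the mechanism.

Suppose that the bits are then given arbitrary biases. If many more than $\sqrt N$ of them remain uncertain, the experiment averages over exponentially many entries of the table, and the quantum correlations reappear. If many fewer than $\sqrt N$ remain uncertain, the outcomes may be far from quantum. But the sum then visits at most two neighbouring intervals, and the two tests have no setting in common, so no-signalling imposes no constraint. The proof of Theorem~\ref{thm:upper} shows that these two cases can be made to cover all biases. By Corollary~\ref{cor:rate}, no classical model of this game improves on the resulting rate, except in the constant multiplying $\sqrt N$.

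\section{Proof of Theorems \ref{thm:exact} and \ref{thm:lower}}\label{sec:lower}

Let $E_t=\{u\in\Omega:T(u)=t\}$. A \emph{box} is a nonempty product $B=\prod_kB_k\subseteq\Omega$. Its \emph{dimension} is the number of $k$ with $|B_k|>1$. We write $B\vee B'$ for the smallest box containing $B$ and $B'$. If the two boxes intersect, its dimension is at most the sum of theirs.

Given $B$ and $m\in t$, introduce a group of variables $(x_{k,y})_{y\in B_k}$ for each source $k$, and put
\[
\Pi_t=\sum_{u\in E_t\cap B}\ \prod_kx_{k,u_k},\qquad
\Pi_{t,a}=\sum_{\substack{u\in E_t\cap B\\ A_m(u)=a}}\ \prod_kx_{k,u_k}.
\]
These polynomials are homogeneous of degree one in each group. At a product distribution on $B$ they give $P_\nu(t)$ and $P_\nu(t,A_m=a)$. Call $B$ \emph{stable} if
\begin{equation}\label{eq:stable}
\Pi_{t,a}\Pi_{t'}-\Pi_{t',a}\Pi_t=0
\end{equation}
identically, for all $m$, all $t,t'\ni m$ and all $a\in\mc O$. The proofs use three lemmas.

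\begin{lem}\label{lem:integer}
If $\Dh<4^{-r-1}$, then every box of dimension at most $r$ is stable.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:integer}.}
Suppose that the left side of \eqref{eq:stable} contains a monomial with nonzero coefficient. That monomial involves at most two values of each source. Shrink the box to those values. Substitute $(y_k,1-y_k)$ for the variables of each two-valued source, and $1$ for the others. By homogeneity the result is a nonzero polynomial. It has integer coefficients, at most $r$ variables, and degree at most two in each. It is therefore nonzero at some point with coordinates in $\{0,\frac12,1\}$, where its modulus is at least $4^{-r}$. By \eqref{eq:minor}, $\Dh\ge4^{-r-1}$. \QED

\medskip
The next lemma is a variant of the completeness theorem for structural independence \cite{Gar,FSM}, and uses the factorisation method of \cite{Gar}.

\begin{lem}\label{lem:history}
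To each stable box $B$ and measurement $m$ one can assign a set of sources $H=H_m(B)$, a set $S\subseteq\prod_{k\in H}B_k$ and a function $f:S\to\mc O$ such that, for each $t\ni m$ with $E_t\cap B\neq\emptyset$,
\[
E_t\cap B=S\times G_t\quad\text{for some }G_t,\qquad A_m(u)=f(u_H)\quad\text{on }E_t\cap B.
\]
Moreover, $H_m(B)\subseteq H_m(B')$ whenever $B\subseteq B'$ are stable.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:history}.}
If there is no such $t$, take $H=\emptyset$. Otherwise, the rational functions $\Pi_{t,a}/\Pi_t$ do not depend on $t$. Write them as $R_a/R$, where $R$ is their least common denominator. Then
\[
\Pi_t=R\,C_t,\qquad \Pi_{t,a}=R_a\,C_t
\]
for some polynomial $C_t$. Factors of homogeneous polynomials are homogeneous, so each group of variables occurs in exactly one of $R$ and $C_t$, with degree one. Let $H$ consist of the sources whose groups occur in $R$. Each nonzero $R_a$ has the same degrees as $R$.

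When polynomials in disjoint variables are multiplied, the monomials of the product are exactly the products of their monomials. Hence the monomials of $R$, $R_a$ and $C_t$ define $S$, $f^{-1}(a)$ and $G_t$ respectively.

Finally, take the denominator $R'$ belonging to $B'$, and set to zero the variables that do not belong to $B$. The result is nonzero, since it divides the polynomial $\Pi_t$ of $B$. It is a common denominator for the rational functions of $B$, so $R$ divides it. This gives the inclusion. \QED

\medskip
For a set $J$ of sources, the \emph{$J$-hybrid} of $u$ and $v$ is the point $(u_J,v_{J^c})$.

\begin{lem}\label{lem:glue}
Let $\nu$ be a product distribution under which every test has positive probability, and let $\nu_t=\nu(\cdot|E_t)$. Suppose that each $m$ has a set $J_m$ of sources with the following property. For all $t,t'\ni m$, possibly equal, and independent $u\sim\nu_t$ and $v\sim\nu_{t'}$, the $J_m$-hybrid $z$ satisfies
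\begin{equation}\label{eq:exchange}
T(z)=t'\quad\text{and}\quad A_m(z)=A_m(u)
\end{equation}
except with probability $\epsilon$. Then some distribution on $\mc O^{\mc M}$ restricts on each $t$ to within $O(\epsilon)$ of $P_\nu(\cdot|t)$. The implied constant depends only on $|\mc M|$.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:glue}.}
Fix $m$ and write $J=J_m$. Swapping the $J$-parts of $u$ and $v$ preserves $\nu\otimes\nu$. By the hypothesis for $(t,t')$ and for $(t',t)$, the swap maps all but a fraction $2\epsilon$ of $E_t\times E_{t'}$ into itself. It therefore changes $\nu_t\otimes\nu_{t'}$ by at most $2\epsilon$. Choose a reference test $t_m\ni m$, and let $\sigma_m$ be the $J$-marginal of $\nu_{t_m}$. Taking $t=t_m$ and looking at the second point, we find
\begin{equation}\label{eq:product}
\|\nu_{t'}-\sigma_m\otimes(\nu_{t'})_{J^c}\|\le2\epsilon\qquad\text{for all }t'\ni m .
\end{equation}
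Next take $t=t'=t_m$ and fix a $v$ for which \eqref{eq:exchange} fails with probability at most $\epsilon$. This gives a function $f_m$ with $A_m(u)=f_m(u_J)$, except with $\nu_{t_m}$-probability $\epsilon$. By \eqref{eq:exchange} and \eqref{eq:product}, the same equality holds under every $\nu_{t'}$ with $t'\ni m$, except with probability $4\epsilon$.

We now couple the $\nu_t$ by correlated sampling \cite{Hol}. The sets $J_m$ cut the sources into $b\le2^{|\mc M|}$ blocks. For each block, take an independent sequence of uniform pairs $(y,x)$, where $y$ is a value of the block and $x\in[0,1]$. To sample the block from a distribution $p$, take the first pair with $x<p(y)$. Two distributions $p,p'$ give the same value whenever the first pair below $\max(p,p')$ is also below $\min(p,p')$. So they disagree with probability at most $2\|p-p'\|$.

For a distribution $\rho$ on $\Omega$, let $\Psi(\rho)$ be obtained by sampling the blocks in a fixed order, each from its conditional distribution given the earlier ones. It has law $\rho$. At each step, the conditional distributions of $\rho$ and $\rho'$ differ by at most $2\|\rho-\rho'\|$ on average under $\rho$. Hence
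\[
\Pr[\Psi(\rho)\ne\Psi(\rho')]\le4b\,\|\rho-\rho'\|.
\]
If $\rho$ is the product of $\sigma_m$ with a distribution on $J_m^c$, then the $J_m$-part of $\Psi(\rho)$ does not depend on that second factor. Call it $y_m$. The random assignment $m\mapsto f_m(y_m)$ then agrees with the outcomes of $\Psi(\nu_t)$ on all $m\in t$, except with probability $|\mc M|(8b+4)\epsilon$. \QED

\paragraph{Proof of Theorem~\ref{thm:exact}.}
If $\Dh=0$, then $\Omega$ is stable by Lemma~\ref{lem:integer}. By Lemma~\ref{lem:history}, the sets $J_m=H_m(\Omega)$ satisfy Lemma~\ref{lem:glue} with $\epsilon=0$, so $\mc P$ is factorisable. Conversely, if $\mc P$ is factorisable, take one source for the test and one for an assignment in $\mc O^{\mc M}$. \QED

\medskip
The same argument shows that $\Dh\ge4^{-N-1}$ whenever $\mc P$ is not factorisable. It is therefore enough to prove Theorem~\ref{thm:lower} for large $N$. The task is to reach the hypothesis of Lemma~\ref{lem:glue} knowing only that small boxes are stable. The sets $H_m(B)$ vary from box to box and may keep growing with the dimension. We shall find a range of dimensions in which the newly added sources carry almost no information about the test, and freeze those sources.

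\paragraph{Proof of Theorem~\ref{thm:lower}. Step 1.}
Let $\gamma>0$ be the distance from $\mc P$ to the factorisable phenomena with the same distribution of tests. Choose an integer $\ell_*$ so large that
\[
\theta=\sqrt{\frac{|\mc M|\ln|\mc T|}{2\ell_*}}\qquad\text{satisfies}\qquad \theta\,(1+2/p_0)\le\gamma/2 .
\]
Put $\eta=N^{-2}$, $r_0=\lceil2\sqrt{N\ln N}\rceil$ and $r=3(\ell_*+1)r_0$. We assume that $\Dh<4^{-r-1}$ and derive a contradiction for large $N$. By Lemma~\ref{lem:integer}, all boxes of dimension at most $r$ are stable.

For $\rho\le r$, let $Y_{m,k}(\rho)$ be the union of the boxes $B$ of dimension at most $\rho$ with $k\in H_m(B)$. Define
\[
J_m^\ell=\{k:\mu(Y_{m,k}(3\ell r_0))\ge\eta\},\qquad 1\le\ell\le\ell_*+1 .
\]
These sets increase with $\ell$. Each source therefore lies in at most $|\mc M|$ of the layers
\[
L_\ell=\bigcup_m\bigl(J_m^{\ell+1}\setminus J_m^\ell\bigr),\qquad 1\le\ell\le\ell_* .
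\]
Since the sources are independent, the chain rule for mutual information gives
\[
I(U_{L};T)\le\sum_{k\in L}I(U_k;T\,|\,U_1,\dots,U_{k-1})
\]
for every set $L$. Hence $\sum_\ell I(U_{L_\ell};T)\le|\mc M|\ln|\mc T|$. Fix an $\ell$ with $I(U_{L_\ell};T)\le2\theta^2$, and write $L=L_\ell$ and $J_m=J_m^\ell$.

\paragraph{Step 2.}
Call $z\in\Omega$ \emph{good} if, for all $m$ and $k$,
\begin{align}
k\in J_m&\ \Longrightarrow\ z\in Y_{m,k}((3\ell+1)r_0),\label{eq:good1}\\
k\notin J_m^{\ell+1}&\ \Longrightarrow\ z\notin Y_{m,k}((3\ell+3)r_0).\label{eq:good2}
\end{align}
Adjoining to a box a point within distance $r_0$ of it raises its dimension by at most $r_0$, and cannot shrink $H_m$. So by \eqref{eq:conc}, each instance of \eqref{eq:good1} fails with probability at most $\eta$. The same holds for \eqref{eq:good2} by definition. The points that are not good thus have probability at most $|\mc M|/N$.

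We claim the following. \emph{Let $z$ be good and $t,t'\ni m$. Let $u\in E_t$ and $v\in E_{t'}$ be within distance $r_0$ of $z$, with $u_L=v_L$. Then their $J_m$-hybrid $y$ lies in $E_{t'}$, and $A_m(y)=A_m(u)$.}

Let $B$ be the smallest box containing $z,u,v$. Its dimension is at most $2r_0$. For each $k\in J_m$, take a box $B^k\ni z$ witnessing \eqref{eq:good1}. Then $B\vee B^k$ has dimension at most $(3\ell+3)r_0\le r$. The set $H^k=H_m(B\vee B^k)$ contains $k$, and by \eqref{eq:good2} it is contained in $J_m\cup L$.

By Lemma~\ref{lem:history}, overwriting the coordinates $H^k$ of a point of $E_{t'}\cap B$ with those of $u$ gives another point of $E_{t'}\cap B$. Start from $v$ and do this for each $k\in J_m$ in turn. Since $u_L=v_L$, the result is $y$, so $y\in E_{t'}$. Also $H_m(B)\subseteq J_m\cup L$ by \eqref{eq:good2}, and $y$ agrees with $u$ on that set. Hence $A_m(y)=A_m(u)$, which proves the claim.

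\paragraph{Step 3.}
Let $\nu$ be $\mu$ conditioned on the value of $U_L$. This is a random product distribution with mean $\mu$. Call it \emph{typical} if it gives every test probability at least $p_0/2$ and gives the good points probability at least $1-N^{-1/2}$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\Ex\,\|P_\nu(T)-\mc P(T)\|\le\theta .
\end{equation}
By Markov's inequality, $\nu$ is typical except with probability $2\theta/p_0+|\mc M|N^{-1/2}$.

Fix a typical $\nu$, and work within its support, where all points agree on $L$. Fix $m$ and write $J=J_m$. Draw $u$ and $v$ independently from $\nu$. Their $J$-hybrid $z$ also has law $\nu$, so it is good except with probability $N^{-1/2}$.

Although $u$ and $v$ may be far from $z$, we can replace them by nearby points. Since $F$ takes $O(1)$ values, the set
\[
\{w:F(u_J,w)=F(u)\}
\]
has probability at least $\eta$ under the $J^c$-marginal of $\nu$, except with probability $O(\eta)$ over $u$. When it does, the independent point $v_{J^c}$ is within distance $r_0$ of this set, except with probability $\eta$, by \eqref{eq:conc}. So, except with probability $O(\eta)$, there is a point $u'$ within distance $r_0$ of $z$ with $u'_J=u_J$ and $F(u')=F(u)$. In the same way there is a point $v'$ within distance $r_0$ of $z$ with $v'_{J^c}=v_{J^c}$ and $F(v')=F(v)$.

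The $J$-hybrid of $u'$ and $v'$ is again $z$. If $T(u)=t$ and $T(v)=t'$ both contain $m$, Step 2 therefore gives \eqref{eq:exchange}. Conditioning on these two tests multiplies the probability of failure by at most $4/p_0^2$. Thus Lemma~\ref{lem:glue} applies to $\nu$ with $\epsilon=O(N^{-1/2})$.

\paragraph{Step 4.}
For typical $\nu$, it follows that $P_\nu$ is within $\|P_\nu(T)-\mc P(T)\|+O(N^{-1/2})$ of a factorisable phenomenon whose tests are distributed as in $\mc P$. Such phenomena form a convex set, and $\mc P=\Ex P_\nu$. Using \eqref{eq:pinsker} and the bound on atypical $\nu$, we obtain
\[
\gamma\le\theta+2\theta/p_0+O(N^{-1/2})\le\gamma/2+O(N^{-1/2}).
\]
This is false for large $N$. Hence $\Dh\ge4^{-r-1}$ with $r=O(\sqrt{N\ln N})$.

\paragraph{Step 5.}
It remains to treat a logically contextual $\mc P$. Let $a_0$ be a possible outcome of a test $t_0$ that has no extension. Restrict each source to its support, so that every point of $\Omega$ yields a possible outcome. Apply \eqref{eq:conc} to each $E_t$, now with a constant $\eta$ smaller than both $p_0$ and $\mc P(t_0,a_0)/|\mc T|$. This gives a point $z$ with $F(z)=(t_0,a_0)$ that is within distance $O(\sqrt N)$ of every $E_t$. So some box $B\ni z$ of dimension $O(\sqrt N)$ meets every $E_t$.

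If $B$ were stable, Lemmas~\ref{lem:history} and~\ref{lem:glue} would make the phenomenon of the uniform distribution on $B$ factorisable. Some assignment would then extend $a_0$ and restrict to a possible outcome on every test, a contradiction. So $B$ is not stable, and Lemma~\ref{lem:integer} gives $\Dh\ge\exp(-O(\sqrt N))$. \QED

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:all}}\label{sec:upper}

The sources in our constructions are bits, which are fair under $\mu$, and a few variables in $[0,1)$, which are uniform under $\mu$. The latter serve only to reproduce $\mc P$ exactly. Each of them affects the mechanism only through which of finitely many intervals it lies in, so it counts as a finite source. Their distributions are varied along with all the others.

Let $Z$ be an integer-valued function of the bits, with distribution function $\Phi$ under $\mu$. Its \emph{rank} is
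\[
W=\Phi(Z-1)+V_0\,\bigl(\Phi(Z)-\Phi(Z-1)\bigr),
\]
where $V_0\in[0,1)$ is a further source. Under $\mu$ the rank is uniform. Whenever $Z$ lies in an interval $I$, the rank lies in a corresponding interval of length $\mu(Z\in I)$.

\paragraph{Proof of Theorem~\ref{thm:upper}. Step 1.}
Choose a sequence of tests that visits every test, and in which consecutive members share no measurement. Divide $[0,1)$ into consecutive intervals labelled by this sequence, so that those labelled $t$ have total length $\mc P(t)$. Let $\kappa>0$ be the shortest length.

Take $n=N-2$ bits $U$, with sum $Z$, and two sources $V_0,V\in[0,1)$. The test is the label of the interval containing the rank $W$ of $Z$. For each $t$, divide a second copy of $[0,1)$ into intervals of lengths $\mc P(a|t)$. The outcome is given by the interval containing
\[
\Theta=\phi(U)+V\bmod1,
\]
where $\phi:\{0,1\}^n\to[0,1)$ is a table to be chosen. Under $\mu$, the variables $W$ and $\Theta$ are independent and uniform. So this is a model for $\mc P$, for any table.

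\paragraph{Step 2.}
Put $h=\kappa\sqrt n/7$. Call a product distribution of the bits \emph{diffuse} if it gives no string probability more than $e^{-h}$. We claim that for large $n$ there is a table such that
\begin{equation}\label{eq:table}
\bigl|\nu(Z=j,\ \phi(U)\in I)-|I|\,\nu(Z=j)\bigr|\le4e^{-h/4}
\end{equation}
for every diffuse $\nu$, every $j$ and every arc $I$ of the circle $[0,1)$. The proof is the usual argument that a random function extracts randomness from a small family of sources; see for example \cite{KRVZ}.

Let $\beta=\lceil e^{h/4}\rceil$. Divide the cube of biases into $(n\beta)^n$ cubes of side $1/(n\beta)$, and choose one diffuse distribution in each cube that contains any. Draw the entries of the table independently and uniformly. For a chosen $\nu$ and fixed $j$ and $I$, the quantity inside the modulus in \eqref{eq:table} is a sum of independent centred terms, with ranges of length at most $\nu(u)$. Since $\sum_u\nu(u)^2\le e^{-h}$, Hoeffding's inequality shows that its modulus exceeds $1/\beta$ with probability at most
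\[
2\exp(-2e^h/\beta^2)\le2\exp(-e^{h/2}/2).
\]
Consider all chosen $\nu$, all $j$, and all arcs whose endpoints are multiples of $1/\beta$. These are only $\exp(O(n^{3/2}))$ cases, so with probability tending to one the bound $1/\beta$ holds in all of them. Passing to another $\nu$ in the same cube costs at most $1/\beta$. Placing an arbitrary arc between two such arcs costs at most $2/\beta$. This proves \eqref{eq:table}.

\paragraph{Step 3.}
Suppose that the bits are diffuse under $\nu$. For fixed $V_0$ and $V$, the test is a function of $Z$. Given the test $t$, the outcome is $a$ exactly when $\phi(U)$ lies in a certain arc of length $\mc P(a|t)$. Summing \eqref{eq:table} over $j$ and $a$, and averaging over $V_0$ and $V$, gives (i) with error $O(ne^{-h/4})$.

Suppose instead that some string has probability more than $e^{-h}$. Let $X$ count the bits that differ from it, and let $\epsilon_k$ be the probability that bit $k$ does. Then $\prod_k(1-\epsilon_k)>e^{-h}$, so $\sum_k\epsilon_k<h$. It follows that
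\[
\nu(X\ge3h)\le e^{-3h}\,\Ex e^X\le e^{-3h+(e-1)h}\le e^{-h}.
\]
Outside this event, $Z$ takes at most $6h+1<7h$ consecutive values, for large $n$. Each value has $\mu$-probability at most $n^{-1/2}$, so $W$ is confined to an interval shorter than $\kappa$. Such an interval meets at most two consecutive intervals of Step 1. This gives (ii) with error $e^{-h}$. Both errors are at most $e^{-c\sqrt N}$ for a suitable $c>0$.

Finally, suppose that $\mc P$ satisfies no-disturbance. Then so does the phenomenon in (i). In case (ii), so does $P_\nu$ conditioned on the one or two tests. Hence $\Dh\le\delta$. \QED

\paragraph{Proof of Corollary~\ref{cor:cbd}.}
By maximal coupling, the least possible direct influence for a single triple $m,t,t'$ is $\Delta(\mc P)$. Jones \cite[Definition 10 and Theorem 5]{Jones} proved that one canonical model attains all these minima together if and only if $\mc P$ is CbD-noncontextual. The direct influences are continuous functions of the joint law of the finitely many variables $A_m(\lambda,t)$, and these laws form a compact set. So the infimum of the hidden influence over canonical models is attained, which gives the first statement.

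In the model of Theorem~\ref{thm:upper}, every $\nu$ satisfies
\[
s(P_\nu)\,\Delta(P_\nu)\le s(P_\nu)\,\Delta(\mc P)+\delta .
\]
In case (i) this is the triangle inequality. In case (ii) we have $s(P_\nu)\le\delta$, because $t$ and $t'$ share $m$. Since $s$ is concave, \eqref{eq:infl} gives $\iota\le\Delta(\mc P)+\delta/p_0$. \QED

\medskip
For Theorem~\ref{thm:all} we must allow neighbouring tests to share measurements. We therefore need a key $K$ that is always nearly independent of the rank, and that becomes uniform whenever the rank is spread out.

\begin{lem}\label{lem:gen}
For every large integer $q$ there are functions $Z\in\mathbb Z$ and $K\in\mathbb Z_q$ of $O(q^{51})$ bits such that, for every product distribution, the rank $W$ of $Z$ satisfies:
\begin{enumerate}
\item[(i)] the law of $(W,K)$ is within $2/q$ of the product of its marginals;
\item[(ii)] either $K$ is within $1/q$ of uniform, or some interval of length $1/q$ contains $W$ with probability at least $1-2/q$.
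\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:gen}. Step 1.}
Put
\[
\ell=q^3,\qquad b=2\ell^2+1,\qquad d=b^2q^4,\qquad n=d^2q^3,\qquad \tau=2\ell\,3^{-\ell}.
\]
Take $n$ groups of $d$ bits, so that there are $nd=O(q^{51})$ bits in all. For a group with sum $X$, let $g$ be the integer nearest to $X/b$. Thus $g$ labels a cell of $b$ consecutive values of $X$. Let $\chi=1$ if $X$ is the centre $bg$ of its cell, and $\chi=0$ otherwise. Summing over the groups, define
\[
Z=\sum_jg_j,\qquad K=\sum_j\chi_j\bmod q .
\]

\paragraph{Step 2.}
Consider one group under any product distribution. Put $\rho=\Pr(\chi=1\,|\,g)$, $\alpha=\Ex[\rho(1-\rho)]$ and $v=\Var\rho$. We claim that
\begin{equation}\label{eq:group}
v\le6\alpha/\ell+\tau,\qquad \Var g\le1+d^2\alpha .
\end{equation}
We use the standard fact that the law $p$ of a sum of independent bits is log-concave, with no gaps in its support.

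Suppose first that $\rho>3/\ell$ for some cell, with centre $x$. On each side of $x$ there is then a point within distance $\ell$ where $p<p(x)/3$, since otherwise the cell would have mass at least $\ell p(x)/3$. By log-concavity, $p(x\pm j)\le3^{-j/\ell}$ for $j\ge\ell$. Summing over $j>\ell^2$, the mass outside the cell is at most $\tau$. So $v\le\tau$ and $\Var g\le d^2\tau\le1$.

Otherwise $\rho\le3/\ell\le1/2$ in all cells. Then $\Pr(\chi=1)=\Ex\rho\le2\alpha$ and $v\le\Ex\rho^2\le6\alpha/\ell$. Let $g_0$ label a cell containing a mode of $p$. By unimodality, each cell with $|g-g_0|\ge2$ has mass at most $b$ times that of the centre of its neighbour on the side of $g_0$. So $\Pr(|g-g_0|\ge2)\le2b\alpha$. Since $0\le g\le d/b$, we get $\Var g\le1+2b\alpha(d/b)^2\le1+d^2\alpha$. This proves \eqref{eq:group}.

\paragraph{Step 3.}
Let $\omega\ne1$ be a $q$th root of unity, and put $c=|1-\omega|^2\in[16/q^2,4]$. For one group,
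\[
\Ex\,\bigl|\Ex[\omega^\chi|g]\bigr|^2=1-c\alpha,\qquad |\Ex\,\omega^\chi|^2=1-c(\alpha+v).
\]
The groups are independent. Writing $\mathbf g=(g_1,\dots,g_n)$, we therefore have
\begin{align*}
\Var\Ex[\omega^K|\mathbf g]&=\prod_j(1-c\alpha_j)-\prod_j\bigl(1-c(\alpha_j+v_j)\bigr)\\
&\le\sum_jc\,v_j\prod_{i\ne j}(1-c\alpha_i)\ \le\ \frac6\ell+4n\tau\ \le\ \frac7{q^3}.
\end{align*}
Here we used \eqref{eq:group} and the bound $\sum_jc\alpha_j\prod_{i\ne j}(1-c\alpha_i)\le1$, whose left side is the probability of exactly one success in independent trials. By Parseval's identity and the Cauchy-Schwarz inequality, the law of $(\mathbf g,K)$ is within $\frac12(q\cdot7/q^3)^{1/2}\le2/q$ of the product of its marginals. Since $W$ is a function of $\mathbf g$ and the independent source $V_0$, this proves (i).

\paragraph{Step 4.}
If $\sum_j\alpha_j\ge q^3$, then $|\Ex\,\omega^K|^2\le e^{-16q}$ for all $\omega\ne1$. So $K$ is within $1/q$ of uniform.

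Otherwise \eqref{eq:group} gives $\Var Z\le2n$. By Chebyshev's inequality, $Z$ lies in an interval $I$ of length $2\sqrt{nq}$, except with probability $2/q$. Under $\mu$, the $g_j$ are independent and identically distributed. They are bounded by $d/b$ and have standard deviation at least $\sqrt d/(2b)-1/2\ge q^2/4$. The Berry-Esseen theorem gives
\[
\mu(Z\in I)=O\!\left(\frac{\sqrt{nq}+d/b}{q^2\sqrt n}\right)=O(q^{-3/2}).
\]
For large $q$, this confines $W$ to an interval of length $1/q$ and proves (ii). \QED

\paragraph{Proof of Theorem~\ref{thm:all}(a).}
Take $W$ and $K$ from Lemma~\ref{lem:gen} and a further source $V\in[0,1)$, and put $\Theta=K/q+V\bmod1$. Divide $[0,1)$ into one interval of length $\mc P(t)$ for each test, in any order, and let $W$ select the test. Let $\Theta$ select the outcome through intervals of lengths $\mc P(a|t)$, arranged as follows.

Cut each test's interval into halves. In the two halves adjoining the boundary between tests $t$ and $t'$, order the outcomes lexicographically, with the shared measurements first and in the same order. Since $\mc P$ satisfies no-disturbance, the shared outcomes are the same function of $\Theta$ in both halves. The first and last halves may use any order. Under $\mu$, the variables $W$ and $\Theta$ are independent and uniform, so the model reproduces $\mc P$.

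Now take any $\nu$. At a cost of $O(1/q)$ in total variation, we may assume that $W$ and $K$ are independent, and that either $K$ is uniform or $W$ is confined to an interval of length $1/q$.

In the first case, $\Theta$ falls in any interval with probability within $1/q$ of its length. The outcome distributions are then within $O(1/q)$ of those of $\mc P$. In the second case, for large $q$, $W$ visits at most two adjacent halves. Either only one test occurs, or two occur and their shared outcomes have the same distribution. Hence $\Dh=O(1/q)$, with $O(q^{51})$ sources. \QED

\paragraph{Proof of Theorem~\ref{thm:all}(b).}
Give each party $i$ its own copy $(W_i,K_i)$ of Lemma~\ref{lem:gen}, and let $W_i$ select its setting through intervals of the prescribed lengths. Call the party \emph{flagged} if $W_i$ is within $1/q$ of a boundary between two of these intervals. Flagged parties return a fixed outcome. The outcomes of the other parties are selected by
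\[
\Theta=\sum_iK_i/q+V\bmod1,
\]
through intervals whose lengths are the marginal probabilities in $\mc P$ for those parties. By no-signalling, this rule does not involve the settings of the flagged parties.

For any $\nu$, at a cost of $O(1/q)$, we may make the same assumptions on each pair $(W_i,K_i)$ as in part (a). If some $K_i$ is uniform, then $\sum_iK_i$ is uniform and independent of all the ranks. Up to $O(1/q)$, the correlations are then those of $\mc P$ followed by independent local noise: each party overwrites its outcome with a probability that depends only on its own setting. Such correlations are no-signalling.

Otherwise every $W_i$ is confined to an interval of length $1/q$. Each party then has a fixed setting or is always flagged. The outcomes depend only on $\Theta$ and on the flags of the parties with fixed settings, so they are independent of the settings. In both cases $D(P_\nu)=O(1/q)$.

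Under $\mu$, the model gives exactly $\mc P$ followed by local noise of strength $O(1/q)$. For large $q$ this noise is invertible as a linear map. If $\mc P$ has no zero probabilities, applying the inverse to $\mc P$ gives a no-signalling phenomenon with positive entries, for large $q$. Running the construction on that phenomenon reproduces $\mc P$ exactly. \QED

\section{Conclusion}\label{sec:conclusion}

Every classical causal model of a contextual phenomenon violates no-disturbance for some distribution of its sources. In connected scenarios, the smallest worst-case violation achievable with $N$ sources is $\exp(-N^{1/2+o(1)})$, and in all scenarios it tends to zero.

This answers the question of \cite{PC} about robust tests, when the strength of a connection is measured by the disturbance it can be made to produce. A robust constraint exists if the settings are assumed exogenous, or if the number of sources is bounded. Without some such assumption, no positive tolerance on potential disturbance excludes any no-disturbance phenomenon. In connected scenarios, no positive tolerance on hidden influence excludes any phenomenon at all. The exact fine-tuning theorems are therefore not limiting cases of a statement at finite precision that holds for all classical models.

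The scope of this conclusion should be kept in view. Our models are not faithful in the sense of d-separation, and they would be penalised by a measure that counts arrows regardless of their observable effects. Their settings arise within the model, and we do not allow an outside agent to override them or to alter the mechanism. We do not offer them as plausible physics. They show that an objection to such explanations must concern the laws they postulate or the status of the settings. It cannot rest only on the claim that the observed absence of signalling needs specially chosen distributions of the sources.

Several questions remain. We do not know whether the factor $\sqrt{\ln N}$ in Theorem~\ref{thm:lower} is needed, or which phenomena with disturbance have general models whose hidden influence is exactly zero. Nor have we determined the optimal rate in scenarios that are not connected. The most interesting case is that of independent setting generators, where Theorems~\ref{thm:lower} and~\ref{thm:all} leave a wide gap. A polynomial lower bound there would show that producing the settings separately makes fine-tuning much harder to conceal.

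\end{document}
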